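# THE COMPLEXITY OF MINIMIZING GLOBALLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is globally convex, in the sense of Hu, Klee and Larman, if the convexity inequality is imposed only at scales of at least $\delta$. Given such a function on a Euclidean ball of radius $R$ in $\mathbb R^d$, we seek a point whose value does not exceed the supremum over any feasible ball of radius $r$. When $r/\delta$ exceeds an absolute constant, a randomized algorithm finds one with $e^{O(d\delta^2/r^2)}(d\log(4R/r))^{O(1)}$ comparisons and real arithmetic operations. It applies to every Borel function that is midpoint $\delta$-convex or strictly midpoint $\delta$-quasiconvex. When $R\ge72r^2/\delta$, the exponent $d\delta^2/r^2$ has the best possible order, even for continuous $\delta$-convex functions. Thus, for $72d\le R/\delta\le2^{\mathrm{poly}(d)}$, the finest resolution attainable in polynomial time is of order $\delta\sqrt{d/\log d}$.

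**Key words.** globally convex, quasiconvex, minimum, oracle complexity, random walk, annealing

**AMS subject classifications.** 90C26, 90C56, 68Q25, 52A30, 60J22

**Introduction.** Two facts account for the place of convex functions in the theory of minimization:

(A) A point that cannot be improved locally cannot be improved at all.

(B) A nearly optimal point can be found from function values in time polynomial in the dimension.

Hu, Klee and Larman [HKL] argued that a realistic objective function may be convex only in the large. They called $\varphi$ *$\delta$-convex* if

$$\varphi(y)\le\lambda\varphi(x)+(1-\lambda)\varphi(z)\tag{1}$$

whenever $0<\lambda<1$ and the point $y=\lambda x+(1-\lambda)z$ is at distance at least $\delta/2$ from both $x$ and $z$. It is *midpoint $\delta$-convex* if this is required only for $\lambda=\frac12$. They extended (A) to these functions and to their strictly quasiconvex analogues: a point that is best within distance $\delta$ is a global minimizer. Their motive was fast approximate optimization, and they mentioned simulated annealing. But their theorem does not provide an efficient algorithm, for on a convex set of diameter less than $\delta$ every function is $\delta$-convex. The purpose of this paper is to determine what becomes of (B) when the norm is Euclidean.

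The minimum value may be hidden at a single point, so the natural measure of accuracy is spatial. For $\varphi$ with domain $C\subset\mathbb R^d$, let

$$m_r(\varphi)=\inf\Big\{\sup_{B(y,r)}\varphi:\ B(y,r)\subset C\Big\},$$

where $B(y,r)$ is the closed ball. An algorithm *attains resolution $r$* if, with probability at least $\frac23$, it returns a point $x\in C$ with $\varphi(x)\le m_r(\varphi)$. Its answer is then as good as any that could be guaranteed by someone who knew $\varphi$ completely but could position a point only to within $r$.

Let $C$ be a ball of radius $R$. Our main result, Theorem 4.2, provides an absolute constant $K$ such that every resolution $r$ with $K\delta\le r\le R$ is attained with

$$e^{Kd\delta^2/r^2}\,\big(d\log(4R/r)\big)^K$$

operations. It covers all Borel functions in the classes for which [HKL, Theorem 2.1] establishes (A). The function is accessed only by comparing values, and convex constraints may be added (Remark 4.3). In the other direction, Theorem 5.2 shows that if $r\ge\delta$ and $R\ge72r^2/\delta$, then at least

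$$\tfrac23\,e^{d\delta^2/(2592r^2)}-1$$

queries are needed, even when derivatives are supplied. For $72d\le R/\delta\le2^{\mathrm{poly}(d)}$, the two theorems place the boundary of polynomial-time solvability at $r\asymp\delta\sqrt{d/\log d}$. We count exact operations on real numbers, including uniform and normal random draws. The constant $K$ is very large, and no claim of practicality is made.

For an example, let $\varphi(x)=|x|^4+g(x)$, where $g$ is any Borel function with $0\le g(x)\le\delta^2|x|^2/2$. By criterion (9) below, $\varphi$ is $\delta$-convex. It remains so after a translation or the addition of a convex function. Yet it may be discontinuous almost everywhere, with oscillations that grow without bound.

The analytic properties of $\delta$-convex functions and sets were developed in [Ph1] [Ph2] [AH], but we know of no earlier complexity bound for them. The closest algorithmic work concerns functions within a uniform distance $\Delta$ of a convex function. Following [AK], Belloni, Liang, Narayanan and Rakhlin [BLNR] minimize these with error $O(d\Delta)$; lower bounds appear in [SV] [RL]. For a 1-Lipschitz $\delta$-convex function, their result and the Hyers–Ulam theorem [HU] [Ch] give an error of order $d\delta$, up to logarithms. Theorem 4.2 gives $O(\delta\sqrt{d/\log d})$ when a ball of that radius about a minimizer is feasible, and the theorem itself needs neither a Lipschitz constant nor a nearby convex function. Polynomial algorithms are also known for minimizing star-convex functions [LV] and for sampling certain nonconvex sets [CDV] [VW]. Those results assume star-shapedness or isoperimetry, whereas our sublevel sets can be disconnected.

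Our algorithm lowers a threshold on $\varphi$ by repeated sampling, as in [ZS] [BV]. However, it moves *chords*, all parallel to one random direction, rather than points. Two parallel chords always contain widely separated pairs of points, however close the chords are. Hence global convexity forces a convex combination of two chords of a sublevel set to lie in its closure, after shortening by $O(\delta)$. This is of no help for short chords, so we suppress those by weighting each chord with the $k$th power of its length. A Fourier estimate shows that $k$ of order $d\delta^2/r^2$, plus a logarithmic term, is enough. Shortening then costs only a factor $e^{O(k)}$, and this determines the running time.

The sections are: 1. Sublevel sets; 2. Chords in a random direction; 3. A random walk on chords; 4. Minimization; 5. The lower bound.

**1. Sublevel sets.** Throughout, $d\ge2$ and $n=d+1$. A real Borel function $\varphi$ on a convex set is *admissible* if, whenever $|x-z|\ge\delta$,

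$$\varphi\big(\tfrac12x+\tfrac12z\big)\le\max\{\varphi(x),\varphi(z)\},\quad\text{with strict inequality if }\varphi(x)\ne\varphi(z).\tag{2}$$

Borel functions that are midpoint $\delta$-convex are admissible. So are those that are *strictly midpoint $\delta$-quasiconvex*, meaning that the inequality in (2) is always strict. Some strictness is necessary for efficient minimization, since a function that is 0 on a hidden ball and 1 elsewhere is quasiconvex.

After scaling and translating, we work in Sections 1–3 under the

STANDING HYPOTHESES: $\delta=1$ and $r\ge10^7$. The function $\varphi$ is admissible on a closed ball of radius $R$ that contains $B(0,r)$. The number $\alpha_*=\sup_{B(0,r)}\varphi$ is finite, and $\alpha_*<\alpha\le\infty$.

Let $A$ be the closure of $\{\varphi\le\alpha\}$ and $U$ the interior of $\{\varphi<\alpha\}$. Then $U$ contains the interior of $B(0,r)$, and the following holds.

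(3) If $x,z\in A$ and $|x-z|>1$, the midpoint of $x$ and $z$ belongs to $A$. It belongs to $U$ if $z\in U$.

The first assertion follows from (2) by taking limits. For the second, choose $x'$ near $x$ with $\varphi(x')\le\alpha$. For all $w$ near the midpoint, the point $2w-x'$ lies in $U$ at distance more than 1 from $x'$. Hence $\varphi(w)<\alpha$ by (2).

Given a unit vector $h$, a *chord* is a pair $s=(x,t)\in\mathbb R^d\times[0,\infty[\ \subset\mathbb R^n$. Its *ends* are $x\pm th$, and $I(s)$ is the segment joining them. We write $t(s)=t$ and $e=(0,1)$. Thus $s-e$ is obtained by cutting one unit from each end of $s$.

1.1 LEMMA. *If the ends of $s$ belong to $A$ and $t(s)\ge3$, then $I(s-e)\subset A$.*

*Proof.* The closed set $Z=\{u\in\mathbb R:x+uh\in A\}$ contains $\pm t$, and hence $0$ and $\pm t/2$. A number $u\in[t/4,t/2]$ is the midpoint of $t$ and $2u-t$. A number $u\in[0,t/4]$ is the midpoint of $t/2$ and $2u-t/2$. In each case the two numbers differ by at least $t/2>1$, and the second lies in $[-t/2,0]$. Negative $u$ are treated symmetrically. By induction on $j$, all multiples of $2^{-j}t$ in $[-t/2,t/2]$ belong to $Z$, and so the whole interval does.

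If $t/2<u\le t-1$, then $u\in Z$ provided that $2u-t\in Z$. Replacing $u$ by $2u-t$ doubles its distance from $t$, so finitely many replacements lead into $[0,t/2]$. The other end is symmetric. □

The doubling argument in the next proof is familiar from the theory of approximately convex functions [NN].

1.2 LEMMA. *Suppose that $I(s_i)\subset A$ and $t(s_i)\ge3$ for $i=0,1$, and let $s_\lambda=(1-\lambda)s_0+\lambda s_1$. Then $I(s_\lambda-2e)\subset A$ for $0\le\lambda\le1$. If $I(s_1)\subset U$, then $I(s_\lambda-2e)\subset U$ for $0<\lambda\le1$.*

*Proof.* Consider chords $s=(x,t)$ and $s'=(x',t')$ with $t,t'\ge1$ whose segments lie in $A$, and put $s*s'=\frac12(s+s')-e$. We claim that $I(s*s')$ lies in $A$, and in $U$ if $I(s')$ does.

Let $|c|\le\frac12(t+t')-1$. The numbers $a$ with $|a|\le t$ and $|2c-a|\le t'$ form an interval of length $\min\{2t,2t',t+t'-2|c|\}\ge2$. As $a$ traverses it, the difference between $x+ah$ and $x'+(2c-a)h$ traverses a segment of length at least 4. For some $a$ these two points are therefore more than 1 apart. Their midpoint is $\frac12(x+x')+ch$, so the claim follows from (3).

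Now note that

$$s_\lambda-2e=\begin{cases}s_0*(s_{2\lambda}-2e)&\text{if }\lambda\le\frac12,\\ (s_{2\lambda-1}-2e)*s_1&\text{if }\lambda\ge\frac12.\end{cases}$$

The assertion about $A$ follows by induction for dyadic $\lambda$, and by closedness for all $\lambda$. The second formula then gives the assertion about $U$ for $\lambda\ge\frac12$, and the first extends it to all $\lambda>0$. □

1.3 LEMMA. *The convex set $G=\frac1{32n}\operatorname{conv}A+B(0,r/2)$ is contained in $U$.*

*Proof.* Let $z\in\frac14\operatorname{conv}A$. By Carathéodory's theorem, $z=\sum_{j=1}^na_jx_j$ with $x_j\in A$, $a_j\ge0$ and $\sum a_j=\frac14$. Put $\epsilon_j=a_j/(\frac34+a_1+\dots+a_j)$. Then $\epsilon_j\le\frac14$ and $\prod(1-\epsilon_j)=\frac34$, and the recursion

$$z_0=0,\qquad z_j=(1-\epsilon_j)z_{j-1}+\epsilon_jx_j$$

ends at $z_n=z$. Define $z_j'$ by the same recursion, except that any step of length less than $r$ is omitted. Then $|z_n'-z|\le nr$.

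If the $j$th step is taken and $b\in A\cap B(z'_{j-1},r)$, then $\epsilon_j|x_j-b|\ge3r/4$. Hence $(1-\epsilon_j)b+\epsilon_jx_j\in A$ by Lemma 1.1. By induction, $A$ contains the ball about $z_j'$ of radius $r\prod_{i\le j}(1-\epsilon_i)$. In particular, $B(z_n',3r/4)\subset A$.

Apply Lemma 1.2 to parallel diameters of this ball and of $B(0,3r/4)\subset U$, in every direction. It shows that $U$ contains $B(z_n'/(8n),\,3r/4-2)$, and this ball contains $B(z/(8n),\,r/2)$. □

**2. Chords in a random direction.** A set with inradius $\rho$ may lose all but a fraction $e^{-\Theta(d/\rho)}$ of its volume when intersected with a unit translate of itself. For a set that is star-shaped about a ball of radius $\rho$, the next lemma replaces the exponent $d/\rho$ by $O(1+d/\rho^2)$ in most directions.

2.1 LEMMA. *Let $Y\subset\mathbb R^d$ be compact and nonempty, with $(1-\epsilon)Y+\epsilon B(0,\rho)\subset Y$ for $0\le\epsilon\le1$. Put*

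$$c(w)=\operatorname{vol}\{x:x+w\in Y,\ x-w\in Y\}/\operatorname{vol}Y.$$

*Let $v$ have independent $N(0,\sigma^2)$ coordinates, let $b=\sigma^2d^2/\rho^2$, and let $0<\eta<1$. Then with probability at least $1-\eta$, either $|v|>\rho/4$ or*

$$c(w)\ge\exp\big(-O(1+b+\log(1/\eta))\big)\qquad\text{for all }w\in B(v,\rho/(4d)).$$

*The implied constant is absolute.*

*Proof.* The gauge $g(x)=\inf\{a>0:x\in aY\}$ is $(1/\rho)$-Lipschitz, because $aY+a'B(0,\rho)\subset(a+a')Y$. Let $\psi=\min\{1,2d(1-g)_+\}$. This function vanishes off $Y$ and equals 1 on $(1-\frac1{2d})Y$. Therefore

$$\|\psi\|_2^2\ge\tfrac12\operatorname{vol}Y,\qquad\|\nabla\psi\|_2^2\le(2d/\rho)^2\operatorname{vol}Y.$$

By Plancherel's theorem and Jensen's inequality,

$$\mathbb E\int\psi(x+v)\psi(x-v)\,dx=\int|\hat\psi(\omega)|^2e^{-2\sigma^2|\omega|^2}d\omega\ge\|\psi\|_2^2\exp\Big(-2\sigma^2\frac{\|\nabla\psi\|_2^2}{\|\psi\|_2^2}\Big).$$

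Hence $\mathbb E\,c(v)\ge2q$, where $q=\frac14e^{-16b}$. Since $c\le1$, the closed set $V=\{c\ge q\}$ has probability at least $q$.

The Gaussian concentration inequality [Ma] states that

$$\mathbb P(v\in V)\,\mathbb P(\operatorname{dist}(v,V)\ge\sigma u)\le e^{-u^2/4}\qquad(u\ge0).$$

Thus, with probability at least $1-\eta$, there is a $v'\in V$ with $|v-v'|\le\Delta=2\sigma\sqrt{\log(1/(q\eta))}$. Suppose that this happens, that $|v|\le\rho/4$, and that $|w-v|\le\rho/(4d)$. Put $\epsilon=2\Delta/\rho+1/(2d)$.

If $\epsilon\le\frac12$, then

$$|w-(1-\epsilon)v'|\le\rho/(4d)+\Delta+\epsilon|v|\le\epsilon\rho.$$

So $x\pm v'\in Y$ implies $(1-\epsilon)x\pm w\in Y$, and $c(w)\ge(1-\epsilon)^dq$. If $\epsilon>\frac12$, note that $\frac12x\pm w\in Y$ for all $x\in Y$, so that $c(w)\ge2^{-d}$. In both cases $c(w)\ge qe^{-2d\epsilon}$. Finally, $d\epsilon\le2b+2\log(1/(q\eta))+\frac12$. □

We now fix the parameters. Let $L=1000$, and let $k$ be the least multiple of 200 exceeding

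$$K_1\big(d/r^2+\log(d\log(4R/r))\big),$$

where $K_1$ is a sufficiently large absolute constant. Put

$$M=2^{k/200},\qquad J=\lceil(n+k)\log_2(4R/r)\rceil+10.$$

Then

$$M\ge1000J\ge1000(n+k),\qquad\Big(1-\frac5{2L}\Big)^k\ge\frac1M.\tag{4}$$

Let $\nu$ be the measure $t^k\,dx\,dt$ on chords. Let $S=S(\alpha)$ consist of the chords with $t\ge L$ whose ends both belong to $\{\varphi<\alpha\}$. Define $S^+=S^+(\alpha)$ in the same way from $\{\varphi\le\alpha\}$. A chord is *long* if $t\ge2L$, and *short* otherwise. Since $S$ contains all chords with $|x|\le r/2$ and $r/4\le t\le r/2$,

$$\nu(S(\alpha))\ge\big(r/(4R)\big)^{n+k}\,\nu(S(\infty)).\tag{5}$$

2.2 THEOREM. *If $h$ is uniformly distributed on the unit sphere, then with probability at least $0.9$ it is true, simultaneously for all $\alpha>\alpha_*$, that*

$$\nu\{s\in S^+(\alpha):s\text{ is short}\}\le M^{-100}\,\nu(S(\alpha)).\tag{6}$$

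*Proof.* Let $X_\alpha$ be the set of midpoints of segments of length 6 in $A$, all directions being allowed. Let

$$Y_\alpha=\{(1-\lambda)x+\lambda y:\ x\in X_\alpha,\ y\in B(0,r/2),\ 0\le\lambda\le1\}.$$

These compact sets increase with $\alpha$, do not depend on $h$, and satisfy the hypothesis of Lemma 2.1 with $\rho=r/2$. By Lemma 1.2, the points with $\lambda>0$ belong to $U$. Thus $U$ contains $(1-\epsilon)Y_\alpha$ for $0<\epsilon<1$, and hence almost all of $Y_\alpha$. By Lemma 1.1, the center of each chord in $S^+(\alpha)$ belongs to $X_\alpha$. The left side of (6) is therefore at most $L(2L)^k\operatorname{vol}Y_\alpha$.

Divide the levels $\alpha$ into classes according to the integer part of $\log_2\operatorname{vol}Y_\alpha$. There are $O(d\log(4R/r))$ classes. For each class, the intersection $Y$ of its sets $Y_\alpha$ satisfies the hypothesis of Lemma 2.1. Since the sets are compact and nested, $Y$ has at least half the volume of each of them.

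Write $h=v/|v|$, with $v$ as in Lemma 2.1 and $\sigma=100L/\sqrt d$. By the usual chi-square bounds, $4L\le|v|\le1000L\le\rho/4$ with probability at least $0.98$. Apply the lemma to each $Y$, with $\eta$ equal to $0.05$ divided by the number of classes. With probability at least $0.9$, every class has

$$c(th)\ge p=\exp\big(-O(d/r^2+\log(d\log(4R/r)))\big)\qquad\text{for }|v|\le t\le|v|+1/d.$$

The implied constant does not depend on $K_1$. Then $\nu(S(\alpha))\ge\frac p{2d}(4L)^k\operatorname{vol}Y_\alpha$ for every $\alpha$. The ratio of the two measures in (6) is thus at most $2^{-k}\cdot2dL/p$. For large $K_1$ this is at most $2^{-k/2}=M^{-100}$. □

**3. A random walk on chords.** Fix a direction $h$ for which (6) holds, and fix $\alpha$. Let $\pi$ be the probability measure obtained by normalizing $\nu$ on $S$. Let $\Lambda$ be the compact set of long chords with both ends in $A$. Let $\Xi$ be the compact convex set of long chords $\xi$ with $I(\xi)\subset G$; it contains $(0,2L)$.

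3.1 LEMMA. (i) *If $s$ is a convex combination of two members of $\Lambda$, and if $\xi\in\Xi$ and $0<a\le1$, then $(1-a)s+a\xi-5e\in S$.*

(ii) *If $H$ is a measurable set of long chords, $z$ is a long chord, and $0\le a\le1/(2(n+k))$, then*

$$\nu\big((1-a)H+az-5e\big)\ge\nu(H)/(2M).$$

(iii) $\nu(S^+)\le3M\nu(S)$.

*Proof.* Lemmas 1.1 and 1.2 give $I(s-3e)\subset A$, and Lemma 1.3 gives $I(\xi-3e)\subset U$. Another application of Lemma 1.2 proves (i).

The map in (ii) has Jacobian $(1-a)^n$, and it multiplies $t$ by at least $(1-a)(1-\frac5{2L})$. Now use (4) and the inequality $(1-a)^{n+k}\ge\frac12$.

By (i) and (ii), the long chords of $S^+$ have measure at most $2M\nu(S)$. Together with (6), this proves (iii). □

The steps of the walk must be adapted to the shape of $S$. Put $N=M^3$. A nondegenerate ellipsoid $\Omega\subset\mathbb R^n$ centered at the origin *fits* $S$ if some translate of $\Omega$ has $\pi$-measure at least $\frac12$ and some translate of $\Omega/(2N)$ lies in $\operatorname{conv}S$.

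3.2 LEMMA. *Let $s_1,\dots,s_{2N}$ be independent with law $\pi$, and let $u_i=s_{2i}-s_{2i-1}$. With probability at least $1-M^{-2}$, the ellipsoid $\Omega=\{\sum a_iu_i:\sum a_i^2\le1\}$ fits $S$.*

*Proof.* The Minkowski average of the segments $[s_{2i-1},s_{2i}]$ lies in $\operatorname{conv}S$ and contains a translate of $\Omega/(2N)$.

Almost surely $\Sigma=\sum_{i\le N}u_iu_i^{\mathsf T}$ is invertible, and $\Omega=\{u:u^{\mathsf T}\Sigma^{-1}u\le1\}$. Let $u_{N+1}$ be a further independent difference, and put $\Sigma'=\Sigma+u_{N+1}u_{N+1}^{\mathsf T}$. The $N+1$ numbers $u_i^{\mathsf T}\Sigma'^{-1}u_i$ are identically distributed and have sum $n$. The last equals $q/(1+q)$, where $q=u_{N+1}^{\mathsf T}\Sigma^{-1}u_{N+1}$. Hence $\mathbb P(u_{N+1}\notin\Omega)\le2n/N$.

Except with probability $4n/N\le M^{-2}$, we therefore have $\mathbb P(u_{N+1}\in\Omega\mid\Omega)\ge\frac12$. By Fubini's theorem, some translate of $\Omega$ then has $\pi$-measure at least $\frac12$. □

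For the rest of the section, $\Omega$ fits $S$ and $\|\cdot\|$ is the norm whose unit ball is $\Omega$.

3.3 LEMMA. *There is a chord $\xi_0$ such that $\xi_0+M^{-4}\Omega\subset\Xi$ and the set $\Lambda\cup\{\xi_0\}$ has $\|\cdot\|$-diameter at most $M^2$.*

*Proof.* By the definition of $G$, the set $\Xi$ contains $(0,2L)+\frac1{32n}\operatorname{conv}S$. It therefore contains a translate $\xi_0+\Omega/(64nN)$, and $64nN\le M^4$.

Choose $c$ with $\pi(c+\Omega)\ge\frac12$, and let $H$ be the set of long chords in $S\cap(c+\Omega)$. By (6), $\pi(H)\ge\frac14$. Let $z$ be either $\xi_0$ or $\frac12(s+\xi_0)$ with $s\in\Lambda$, and consider the sets

$$H_a=(1-a)H+az-5e,\qquad a=\frac{i}{18M(n+k)},\quad i=1,\dots,9M.$$

By Lemma 3.1, each lies in $S$ and has $\pi$-measure at least $1/(8M)$. So two of them meet. Since $H_a\subset c+a(z-c)-5e+\Omega$, it follows that $\|z-c\|\le36M(n+k)$. Hence $\|s-\xi_0\|\le144M(n+k)\le M^2/2$ for all $s\in\Lambda$. □

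The *walk on $S$* is the following Metropolis chain. From $s$, it stays put with probability $\frac12$. It proposes $s'=s+5e$ or $s'=s-5e$, each with probability $\frac18$. With probability $\frac14$ it proposes a uniform point $s'$ of $s+\zeta\Omega$, where $\zeta=M^{-107}$. A proposal outside $S$ is rejected, and one in $S$ is accepted with probability $\min\{1,(t(s')/t(s))^k\}$. The transition operator $Q$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$.

Parts of $S$ may be inaccessible to the walk. We allow for them by an additive error in a Poincaré inequality, in the manner of [LS] [RW]. We also use the following consequence of McCann's theory of displacement interpolation [Mc] (see also [CMS]).

(7) Let $\mu_0,\mu_1$ be compactly supported measures on $\mathbb R^n$ of equal finite mass, with densities $p_0,p_1$. They have a coupling $\gamma$ such that, for each $\lambda\in[0,1]$, the image of $\gamma$ under $(s_0,s_1)\mapsto s_\lambda=(1-\lambda)s_0+\lambda s_1$ has a density $p_\lambda$ satisfying $p_\lambda(s_\lambda)\le p_0(s_0)^{1-\lambda}p_1(s_1)^\lambda$ for $\gamma$-almost all $(s_0,s_1)$.

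3.4 THEOREM. *Let $T=M^{424}$. For every Borel function $f:S\to[0,1]$ and every integer $m\ge T$,*

$$\Big\|Q^mf-\int f\,d\pi\Big\|_{L^2(\pi)}\le M^{-48}.$$

*Proof.* Let $\mathcal E(f)=\mathbb E|f(X_0)-f(X_1)|$, where $X_0$ has law $\pi$ and $X_1$ is the next state of the walk. We shall prove that

$$\operatorname{Var}_\pi f\le2M^{-100}+M^{112}\,\mathcal E(f).\tag{8}$$

This suffices, for the spectral theorem gives

$$\mathcal E(Q^mf)^2\le2\langle Q^mf,(1-Q)Q^mf\rangle\le2\max_{0\le u\le1}u^{2m}(1-u)\le1/m,$$

and then (8), applied to $Q^mf$, yields $\operatorname{Var}_\pi Q^mf\le3M^{-100}$.

We first find a region in which the walk moves freely. Let $W$ be the compact set of convex combinations of two members of $\Lambda$ and one member of $\Xi$. It consists of long chords and is star-shaped about $\xi_0$. With $\epsilon=M^{-102}$, put

$$W'=(1-\epsilon)W+\epsilon\xi_0\subset W,\qquad D=W'-5e.$$

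Lemmas 3.1(i) and 3.3 show that $D+M^{-106}\Omega\subset S$. In particular, $\nu(W)\le2M\nu(S)$ by Lemma 3.1(ii). Since $\nu(W')\ge(1-\epsilon)^{n+k}\nu(W)$, we have

$$\nu(W\setminus W')\le2M(n+k)\epsilon\,\nu(S)\le M^{-100}\nu(S).$$

Let $\Gamma=S\cap W'$. Every long chord of $S$ belongs to $W$, so (6) gives $\pi(S\setminus\Gamma)\le2M^{-100}$. Note that $\Gamma\subset\Lambda$.

For $s\in\Gamma$, the proposal $s-5e$ lies in $D$ and is accepted with probability at least $1/M$. Hence

$$\int_\Gamma|f(s)-f(s-5e)|\,d\pi(s)\le8M\mathcal E(f).$$

For $w\in D$, let $\Delta(w)$ be the average of $|f(u)-f(w)|$ over $u\in w+\zeta\Omega$. The linear function $t$ is positive on $w+M\zeta\Omega$, so $t(u)\ge(1-1/M)t(w)$ for these $u$. Each such proposal is thus accepted with probability at least $\frac12$, and

$$\int_D\Delta\,d\pi\le8\,\mathcal E(f).$$

If $w,w'\in D$ and $\|w-w'\|\le\zeta/n$, their two proposal ellipsoids contain a common translate of $(1-\frac1{2n})\zeta\Omega$. This has at least half the volume of each. Averaging the triangle inequality over it gives

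$$|f(w)-f(w')|\le2\Delta(w)+2\Delta(w').$$

Now let $\bar f$ be the $\pi$-average of $f$ over $\Gamma$. The measures $\mu_0=(f-\bar f)_+\,\pi|_\Gamma$ and $\mu_1=(\bar f-f)_+\,\pi|_\Gamma$ have equal mass, and each is at most $\pi$. Let $\gamma$ be their coupling from (7). Then

$$\operatorname{Var}_\pi f\le2M^{-100}+\int_\Gamma(f-\bar f)^2d\pi=2M^{-100}+\int\big(f(s_0)-f(s_1)\big)\,d\gamma.$$

Because $t^k$ is log-concave, (7) shows that the distribution of $s_\lambda$ under $\gamma$ is at most $\nu/\nu(S)$.

For $s_0,s_1\in\Gamma$, put $w(a,\lambda)=(1-a)s_\lambda+a\xi_0-5e$. Join $s_0-5e$ to $s_1-5e$ by letting $(a,\lambda)$ run along the polygon

$$(0,0)\to(\epsilon,0)\to(\epsilon,1)\to(0,1).$$

The first and third legs lie in $D$ because $W'$ is star-shaped about $\xi_0$. The second lies in $D$ because $s_\lambda\in W$. By Lemma 3.3, each leg has $\|\cdot\|$-length at most $M^2$. Divide each into $M^{110}$ equal steps, so that every step has length at most $\zeta/n$.

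Each vertex corresponds to a fixed pair $(a,\lambda)$. By Lemma 3.1(ii), its distribution under $\gamma$ is at most $2M\pi|_D$. Hence $\int\Delta(w(a,\lambda))\,d\gamma\le16M\mathcal E(f)$. Adding the contributions of the two shortenings and of all the steps, we obtain

$$\int|f(s_0)-f(s_1)|\,d\gamma\le\big(16M+3M^{110}\cdot4\cdot16M\big)\mathcal E(f)\le M^{112}\mathcal E(f).$$

This proves (8). □

**4. Minimization.** Retain the preceding notation. A *schedule* consists of levels $\infty=\alpha_0>\alpha_1>\dots>\alpha_j$ and ellipsoids $\Omega_0,\dots,\Omega_j$. Write $S_i=S(\alpha_i)$, and let $\pi_i$ be the corresponding probability measure. The schedule is *regular* if $\alpha_j>\alpha_*$, each $\Omega_i$ fits $S_i$, and $\nu(S_{i+1})\ge M^{-4}\nu(S_i)$ for $i<j$.

4.1 LEMMA. *There is a sampler that, given a schedule, uses $M^{O(1)}$ operations and either returns a chord of $S_j$ or reports failure. If $h$ satisfies (6) and the schedule is regular, the law of the outcome is within $M^{-19}$ of $\pi_j$ in total variation. For $j=0$, no ellipsoid is needed.*

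*Proof.* The measure $\pi_0$ does not depend on $\varphi$. Relative to the center of the domain, write the ends of a chord as $y+ah$ and $y+bh$, with $y\perp h$. The direction of $y$ is uniform. The triple $(|y|,a,b)$ has density proportional to $|y|^{d-2}(b-a)^k$ on an explicit convex set that occupies at least a fixed fraction of $[0,R]\times[-R,R]^2$. On the copy of this set contracted in the ratio $1/(d+k)$ about the mode, the density is at least a fixed fraction of its maximum. So rejection sampling succeeds with probability $\Omega((d+k)^{-3})$ per trial, and $M^4$ trials give error at most $M^{-20}$.

To pass from $S_i$ to $S_{i+1}$, run the walk on $S_i$ and inspect it at times $T,2T,\dots,M^{28}T$. Take the first inspected chord that belongs to $S_{i+1}$, and fail if there is none. From that chord, run the walk on $S_{i+1}$ for $T$ steps.

Suppose that the initial chord has law $\pi_i$. Each inspection succeeds with the same probability, which is at least $M^{-4}$. By Theorem 3.4, the indicators of two different inspections have covariance at most $M^{-48}$. By Chebyshev's inequality, failure has probability at most

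$$M^8(M^{-28}+M^{-48})\le2M^{-20}.$$

The subprobability law of the selected chord is at most $M^{28}\pi_i|_{S_{i+1}}\le M^{28}\pi_{i+1}$. Applying Theorem 3.4 to indicator functions, we see that the final outcome is within $2M^{-20}+M^{28}M^{-48}=3M^{-20}$ of $\pi_{i+1}$.

The errors of successive passages add, and $(3j+1)M^{-20}\le M^{-19}$ when $j\le J$. Only such schedules will occur, and the restriction $j\le J$ is understood in the statement. □

4.2 THEOREM. *There are an absolute constant $K$ and a randomized algorithm with the following property. Given $d\ge2$, numbers $0<K\delta\le r\le R$, and an oracle that compares two values of an admissible function $\varphi$ on $B(0,R)\subset\mathbb R^d$, the algorithm attains resolution $r$. It uses at most*

$$e^{Kd\delta^2/r^2}\big(d\log(4R/r)\big)^K$$

*comparisons and real arithmetic operations.*

*Proof.* Scale so that $\delta=1$. Choose $h$ uniformly at random. Call the sampler $2N$ times for $S_0$, and form $\Omega_0$ as in Lemma 3.2. Then, for $j=0,\dots,J-1$, proceed as follows, with fresh randomness for every call.

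(a) Call the sampler once for $S_j$. Let $x_{j+1}$ be an end of the resulting chord at which $\varphi$ is largest, and put $\alpha_{j+1}=\varphi(x_{j+1})$.

(b) Call the sampler $M^8$ more times for $S_j$. Form $\Omega_{j+1}$ from the first $2N$ of these chords that lie in $S_{j+1}$.

Stop early if a call fails, too few chords are found, or an ellipsoid is degenerate. In every case, return the last $x_j$ that was defined, or the center of the domain if there is none. Membership in $S_j$ is decided by comparisons with $x_j$. The total number of operations is $M^{O(1)}=e^{O(k)}$, as required.

Fix a feasible ball of radius $r$ on which $\varphi$ has a finite supremum $\alpha_*$. For the analysis, move the origin to its center. Since the levels decrease, the output has value at most $\alpha_*$ as soon as some $\alpha_j\le\alpha_*$. By Theorem 2.2, we may assume (6) at a cost of $0.1$ in probability.

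There are at most $M^9$ calls. By Lemma 4.1, the initial calls and those made with a regular schedule can be replaced by exact independent samples, at a further cost of $M^{-10}$. Make this replacement. The initial schedule is then regular except with probability $M^{-2}$.

Suppose that the schedule is regular up to $j$. The level $\alpha_{j+1}$ is a random value, under $\pi_j$, of the larger of the two end values. Consequently, whether or not its distribution has atoms,

$$\mathbb P\big(\pi_j(S^+(\alpha_{j+1}))<M^{-2}\big)\le M^{-2},\qquad\mathbb E\,\pi_j(S_{j+1})\le\tfrac12.$$

If $\alpha_{j+1}>\alpha_*$ and the displayed event does not occur, Lemma 3.1(iii) gives $\pi_j(S_{j+1})\ge M^{-4}$. By Chebyshev's inequality, step (b) then finds $2N$ chords except with probability $4M^{-4}$. They are independent with law $\pi_{j+1}$, so $\Omega_{j+1}$ fits except with probability $M^{-2}$. Thus, except with probability $3M^{-2}$, either $\alpha_{j+1}\le\alpha_*$ or the extended schedule is regular.

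Finally, let $Z_j=\nu(S_j)$ if the schedule is regular up to $j$, and $Z_j=0$ otherwise. The second displayed inequality gives $\mathbb EZ_J\le2^{-J}\nu(S_0)$. By (5), the probability that the schedule is regular up to $J$ is at most

$$2^{-J}(4R/r)^{n+k}\le2^{-10}.$$

The output therefore has value exceeding $\alpha_*$ with probability at most

$$0.1+M^{-10}+3(J+1)M^{-2}+2^{-10}<\tfrac13.$$

The algorithm does not depend on the chosen ball, so we may let $\alpha_*$ decrease to $m_r(\varphi)$. If $m_r(\varphi)=\infty$, there is nothing to prove. □

The best of $O(\log(1/\eta))$ independent runs fails with probability at most $\eta$.

4.3 REMARK. Theorem 4.2 also holds for an admissible $\varphi$ on a domain $C=\{x\in B(0,R):g(x)\le0\}$, provided that $g$ is a convex function on $\mathbb R^d$ that can be evaluated and $C$ contains a ball of radius $r$. No feasible point need be given.

*Proof.* Let $\tilde\varphi=\arctan\varphi$ on $C$, and $\tilde\varphi=2+g$ on the rest of the ball. Condition (2) for $\tilde\varphi$ follows from that for $\varphi$ when $x,z\in C$, and from the convexity of $g$ otherwise. Since $m_r(\tilde\varphi)\le\arctan m_r(\varphi)<2$, the theorem applied to $\tilde\varphi$ gives the result. □

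**5. The lower bound.** We return to a general $\delta>0$. Suppose that $F$ is convex on $\mathbb R^d$ and

$$F(y)\le\varphi(y)\le\tfrac12F(y+w)+\tfrac12F(y-w)\qquad\text{for all }y\text{ and all }|w|=\delta/2.\tag{9}$$

Then $\varphi$ is $\delta$-convex. Indeed, for $x,y,z$ as in (1), take $w$ parallel to $[x,z]$. The points $y\pm w$ belong to $[x,z]$, where $F$ lies below its affine interpolant. Hence

$$\varphi(y)\le\lambda F(x)+(1-\lambda)F(z)\le\lambda\varphi(x)+(1-\lambda)\varphi(z).$$

Hiding the good points in a narrow random cone is a standard device for lower bounds; compare [SV] [RL]. The next lemma shows that this can be done without violating $\delta$-convexity.

5.1 LEMMA. *Suppose that $r\ge\delta$, and let $\ell=72r^2/\delta$. For each unit vector $u$ there is a continuous $\delta$-convex function $\varphi_u$ on $\mathbb R^d$ such that:*

(i) *$\varphi_u\le-r^2$ on $B(\frac12\ell u,r)$;*

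(ii) *$\varphi_u(x)=|x|^2$ outside a closed ball, all of whose points satisfy $\langle x,u\rangle\ge\delta|x|/(36r)>0$.*

*Proof.* Put $a=\delta/18$, so that $a\ell=4r^2$. Let

$$b(x)=(\ell+a-|x-\ell u|)_+,\qquad F(x)=|x|^2-b(x)^2.$$

Since $b$ is the distance to the set $P=\{p:|p-\ell u|\ge\ell+a\}$, we have

$$F(x)=\sup_{p\in P}\big(2\langle p,x\rangle-|p|^2\big),$$

and so $F$ is convex. Choose a continuous function $\chi$ on $[0,\infty[$ with $0\le\chi(\beta)\le\beta^2$, such that $\chi(\beta)=0$ for $\beta\le2a$ and $\chi(\beta)=\beta^2$ for $\beta\ge3a$. Define

$$\varphi_u(x)=|x|^2-\chi(b(x)).$$

Clearly $F\le\varphi_u$. If $b(y)\ge3a$, then $\varphi_u(y)=F(y)$ and (9) holds. Otherwise let $|w|=\delta/2=9a$. One of the points $y\pm w$ is at least as far from $\ell u$ as $y$ is. There $b\le3a$, while $b\le12a$ at the other point. Hence

$$\tfrac12F(y+w)+\tfrac12F(y-w)\ge|y|^2+81a^2-\tfrac12(9+144)a^2\ge|y|^2\ge\varphi_u(y).$$

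Thus $\varphi_u$ is $\delta$-convex.

If $|x-\frac12\ell u|\le r$, the parallelogram law gives

$$|x|+|x-\ell u|\le(\ell^2+4r^2)^{1/2}\le\ell+a/2.$$

So $b(x)\ge|x|+a/2$, where $|x|\ge\ell/4\ge3a$. Therefore $\varphi_u(x)\le-a|x|\le-r^2$, and this proves (i).

Outside $B(\ell u,\ell-a)$ we have $b<2a$, and hence $\varphi_u(x)=|x|^2$. This ball misses the origin, and its points satisfy

$$2\ell\langle x,u\rangle\ge|x|^2+a\ell\ge2|x|\sqrt{a\ell}.$$

Since $\sqrt{a/\ell}=\delta/(36r)$, assertion (ii) follows. □

A *local query* at $x$ reveals the germ of $\varphi$ at $x$. In particular, it reveals the value and all derivatives that exist. A comparison can be simulated by two local queries.

5.2 THEOREM. *Suppose that $r\ge\delta$ and $R\ge72r^2/\delta$. If a randomized algorithm makes at most $q$ local queries and attains resolution $r$ for every continuous $\delta$-convex function on $B(0,R)\subset\mathbb R^d$, then*

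$$q+1\ge\tfrac23\exp\Big(\frac{d\delta^2}{2592\,r^2}\Big).$$

*Proof.* The ball in Lemma 5.1(i) is feasible, so $m_r(\varphi_u)<0$. Fix the algorithm's random choices and run it on the function $|x|^2$. This determines at most $q$ queries and one output. If none of these points belongs to the ball in Lemma 5.1(ii), the run on $\varphi_u$ is identical and returns a point with nonnegative value.

Let $u$ be uniform on the sphere. For $x\ne0$ and $0\le\theta<1$, the event $\langle x,u\rangle\ge\theta|x|$ has probability at most $e^{-d\theta^2/2}$ [Ba, Lemma 2.2]. Take $\theta=\delta/(36r)$. The probability of success, averaged over $u$ and the random choices, is then at most $(q+1)e^{-d\theta^2/2}$. By hypothesis it is at least $\frac23$. □

5.3 COROLLARY. *Let $r$ and $R$ depend on $d$, with $\delta\le r\le R$ and $72d\le R/\delta\le2^{d^{O(1)}}$. As $d\to\infty$, the following three conditions are equivalent:*

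(i) *resolution $r$ can be attained for all admissible functions on $B(0,R)$ with polynomially many comparisons and operations;*

(ii) *resolution $r$ can be attained for all continuous $\delta$-convex functions on $B(0,R)$ with polynomially many local queries;*

(iii) *$r$ is at least a positive constant times $\delta\sqrt{d/\log d}$.*

*Proof.* Clearly (i) implies (ii). Suppose that (ii) holds. Whenever $r\le\delta\sqrt d$, we have $R\ge72r^2/\delta$, so Theorem 5.2 gives $d\delta^2/r^2=O(\log d)$. This proves (iii). Finally, (iii) implies that $r\ge K\delta$ for large $d$ and that the bound in Theorem 4.2 is polynomial. □
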